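\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\tauto}{\overset{\tau}{\to}}
\newcommand{\Gto}{\overset{\Gamma}{\to}}
\numberwithin{equation}{section}

\begin{document}

\title[WED approximation of optimal control: a short proof]
{A short proof of the Weighted Energy-Dissipation approximation of optimal control for gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fukao, Stefanelli, and Voso proved that optimal control problems for gradient flows in Hilbert spaces are $\Gamma$-limits of two families of problems built on the Weighted Energy-Dissipation functional. We give a short proof of their theorem. It rests on a single variation of the minimizer in the direction of the gradient flow, and it needs no Euler-Lagrange equation, regularity theory, or interpolation. The argument also weakens the assumptions on the target functional and on the penalization parameter.
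\end{abstract}

\maketitle

\section{Introduction}

This note deals with the optimal control of the gradient flow
\begin{equation}\label{flow}
\dot y+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y^0,
\end{equation}
of a $\kappa$-convex energy $\phi$ on a Hilbert space $H$. We abbreviate $L^2=L^2(0,T;H)$ and $H^1=H^1(0,T;H)$, and we write $S(u)\in H^1$ for the solution of \eqref{flow}. Given a compact set $U\subset L^2$ of controls and a target functional $J$, the problem is to minimize over $H^1\times U$ the functional
\[
P(y,u)=\begin{cases}J(y,u)&\text{if }y=S(u),\\ \infty&\text{otherwise.}\end{cases}
\]

The \emph{Weighted Energy-Dissipation} (WED) method approximates $S(u)$ by the minimizer $y^u_\eps$ of
\[
W_\eps(y,u)=\int_0^Te^{-t/\eps}\Big(\frac\eps2\|\dot y\|^2+\phi(y)-(u,y)\Big)\dt .
\]
Here $W_\eps(y,u)=\infty$ unless $y(0)=y^0$ and $\phi\circ y\in L^1(0,T)$. The method appears in \cite{Ilmanen} for mean curvature flow and in \cite{MO} for rate-independent systems. Its theory for $\kappa$-convex energies is due to Mielke and Stefanelli \cite{MS}. Metric versions, which require compactness of the sublevels of the energy in a local sense, are in \cite{RSSS,GQ}. Penalizations of control problems by other global-in-time functionals are studied in \cite{PS}.

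Set $M^u_\eps=\inf W_\eps(\cdot,u)$ and $G_\eps(y,u)=W_\eps(y,u)-M^u_\eps\ge0$. Fukao, Stefanelli, and Voso \cite{FSV} introduced the bilevel approximation and the penalized approximation
\[
P_\eps(y,u)=\begin{cases}J(y,u)&\text{if }G_\eps(y,u)=0,\\ \infty&\text{otherwise,}\end{cases}
\qquad
P_{\eps\lambda}(y,u)=J(y,u)+\frac1\lambda G_\eps(y,u).
\]
Their main result \cite[Thm.~2.2]{FSV} states that all three functionals have minimizers, and that the approximations and their minimizers converge as $\eps\to0$, as $\lambda\to0$, and in a joint limit. Their proof, the only one known to us, starts from the Euler-Lagrange equation and the maximal regularity estimate of \cite{MS}. It goes on through an explicit formula for $M^u_\eps$, several identifications of weak limits of subgradients, a Cauchy estimate based on the Gagliardo-Nirenberg inequality, and real interpolation.

Our aim is to prove the theorem without any of these tools. We use no result of \cite{FSV} or \cite{MS}. Two observations suffice.

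First, the gradient flow $z=S(u)$ is already known to lie in $H^1$, so it can be used to build a competitor for $y^u_\eps$. Moving $y^u_\eps$ towards $z$ gives, for $w=y^u_\eps-z$ and in norms with a fixed weight $e^{-at}$,
\[
\eps|\dot w|_a^2+|w|_a^2\le\eps\langle\dot z,aw-\dot w\rangle_a .
\]
This inequality yields at once the uniform $H^1$ bound, the identification of the limit, and strong convergence in $H^1$. Second, $M^u_\eps$ is an infimum of continuous affine functions of $u$. It is therefore upper semicontinuous, and nothing more is needed about its dependence on $u$.

Several ingredients have precedents. The uniform convexity of $W_\eps$ and the error rate $\eps^{1/2}$ are in \cite{MS}, and a form of the growth estimate \eqref{growth} is \cite[Lemma~3.3]{FSV}. Testing the Euler-Lagrange equation with the error $w$ is a usual route to rates \cite{MS,Mel}. Variations carrying the factor $e^{t/\eps}$, which cancels the weight, are used by B\"ogelein, Duzaar, and Marcellini \cite{BDM}. The passage from weak to strong convergence is the one familiar from Tikhonov regularization, and the final $\Gamma$-convergence step is standard \cite{DM}, \cite[Lemma~2.1]{PS}. The simplification comes from making the comparison with $z$ at the level of the functional and using it in place of all a priori estimates on $y^u_\eps$ that are uniform in $\eps$.

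Section \ref{sec:main} contains the assumptions, the theorem, and an example. The estimates are in Section \ref{sec:lemmas}. Existence and convergence are deduced from them in Sections \ref{sec:ex} and \ref{sec:conv}.

\section{Statement of the main result}\label{sec:main}

Let $\tau$ be the product of the weak topology of $H^1$ and the strong topology of $L^2$. Compactness and semicontinuity are always meant sequentially. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $H$ is a real Hilbert space with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, $T>0$, and $U$ is a nonempty compact subset of $L^2$.
\item[\textbf{(A2)}] $\phi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, $\phi-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\in\mathbb R$, and $y^0\in D(\partial\phi)$.
\item[\textbf{(A3)}] $J:H^1\times L^2\to[0,\infty)$ is $\tau$-lower semicontinuous, and each $J(\cdot,u)$ is upper semicontinuous in the strong topology of $H^1$.
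\end{itemize}
We put
\[
\omega=\max\{-\kappa,0\},\qquad \psi=\phi+\frac\omega2\|\cdot\|^2,\qquad \eps_0=\frac1{4\omega}\in(0,\infty].
\]
Then $\psi$ is convex and $\partial\phi(v)=\partial\psi(v)-\omega v$. As in \cite{FSV}, the parameter $\eps$ is restricted throughout to an interval $(0,\eps_0)$. Our threshold is explicit, and it is no restriction if $\phi$ is convex.

From the theory of evolution equations we need only two classical facts \cite[Thm.~3.6, Prop.~3.12, Lemme~3.3]{Brezis}. The first is what makes $S$ well defined.

\begin{proposition}[Classical theory]\label{classical}
Let $\psi:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and let $\omega\ge0$.
\begin{enumerate}
\item[\rm a)] If $\psi(y^0)<\infty$ and $u\in L^2$, there is a unique $z\in H^1$ with $z(0)=y^0$ and $u+\omega z-\dot z\in\partial\psi(z)$ a.e.
\item[\rm b)] If $z\in H^1$, $\eta\in L^2$, and $\eta\in\partial\psi(z)$ a.e., then $\psi\circ z$ is absolutely continuous on $[0,T]$ with derivative $(\eta,\dot z)$ a.e.
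\end{enumerate}
\end{proposition}

For functionals on $X=H^1\times U$, we write $F_\rho\Gto F$ as $\rho\to0$ if
\begin{itemize}
\item $F(x)\le\liminf_nF_{\rho_n}(x_n)$ whenever $\rho_n\to0$ and $x_n\tauto x$;
\item each $x\in X$ has a recovery family, that is, $x_\rho\tauto x$ with $\limsup_{\rho\to0}F_\rho(x_\rho)\le F(x)$.
\end{itemize}
Since $U$ is closed, extending the functionals by $\infty$ to $H^1\times L^2$ does not affect this notion.

\begin{theorem}[WED approximation of optimal control]\label{main}
Let {\rm(A1)--(A3)} hold.
\begin{enumerate}
\item[\rm i)] For all $\eps\in(0,\eps_0)$ and $\lambda>0$, the functionals $P$, $P_\eps$, and $P_{\eps\lambda}$ have minimizers.
\item[\rm ii)] $P_\eps\Gto P$ as $\eps\to0$.
\item[\rm iii)] $P_{\eps\lambda}\Gto P_\eps$ as $\lambda\to0$, for each fixed $\eps\in(0,\eps_0)$.
\item[\rm iv)] $P_{\eps\lambda_\eps}\Gto P$ as $\eps\to0$, provided that $\lambda_\eps>0$ and
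\begin{equation}\label{scaling}
\lambda_\eps\,\eps^{-1}e^{T/\eps}\to0 .
\end{equation}
\end{enumerate}
In each of {\rm ii)--iv)}, every sequence of minimizers of the approximating functionals, with parameter tending to $0$, has a subsequence that $\tau$-converges to a minimizer of the limit functional.
\end{theorem}

This contains the result of \cite{FSV}, where two hypotheses are stronger. There, $J(\cdot,u)$ is required to be upper semicontinuous in $H^\sigma(0,T;H)$ for some $\sigma\in(0,1)$. This implies our condition, because $H^1$ embeds continuously in that space, but it excludes targets such as $\|\dot y\|_{L^2}^2$. Moreover, the joint limit is proved there under $\lambda_\eps\eps^{-3}e^{T/\eps}\to0$, which implies \eqref{scaling}.

The displayed statement of \cite[Thm.~2.2.iv]{FSV} has $e^{-T/\eps}$ in place of $e^{T/\eps}$. This is a misprint: the introduction and the proof in \cite{FSV} both use $e^{T/\eps}$, and the following example shows that the other sign cannot work.

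\subsection{An example}
Take $H=\mathbb R$, $\phi=0$, $y^0=0$, $U=\{0\}$, and $J(y,u)=(y(T)-1)^2$. The assumptions of \cite{FSV} hold with any $\sigma\in(1/2,1)$. We have $M^0_\eps=0$, and the only minimizer of $P$ is $(0,0)$. If $y(0)=0$, the Cauchy-Schwarz inequality gives
\[
y(T)^2\le2(e^{T/\eps}-1)\,W_\eps(y,0),
\]
with equality for the multiples of $e^{t/\eps}-1$. Put $\mu=2\lambda(e^{T/\eps}-1)$. The final value $s=y(T)$ of the minimizer of $P_{\eps\lambda}$ then minimizes $(s-1)^2+s^2/\mu$, so that $s=\mu/(1+\mu)$. Convergence of minimizers in iv) thus forces $\lambda_\eps e^{T/\eps}\to0$. In particular, the exponential factor in \eqref{scaling} is necessary.

\section{Preliminary lemmas}\label{sec:lemmas}

We begin with a normalization. Fix $\xi\in\partial\phi(y^0)$ and replace $y$, $u$, and $\phi$ by
\[
y-y^0,\qquad u-\xi,\qquad \phi(y^0+\cdot)-\phi(y^0)-(\xi,\cdot),
\]
translating $U$ and $J$ accordingly. The assumptions and the form of \eqref{flow} are preserved. The functional $W_\eps$ changes by a term that depends on $u$ and $\eps$ alone, so $G_\eps$ is preserved too. We may hence assume that
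\[
y^0=0\qquad\text{and}\qquad\psi\ge\psi(0)=0 .
\]
On the closed subspace $V=\{y\in H^1:y(0)=0\}$, the norm $\|\dot y\|_{L^2}$ is equivalent to that of $H^1$. For $a>0$ we equip $L^2$ with the equivalent product and norm
\[
\langle f,g\rangle_a=\int_0^Te^{-at}(f,g)\dt,\qquad |f|_a^2=\langle f,f\rangle_a .
\]

\begin{lemma}[Weighted inequalities]\label{weights}
For all $a>0$ and $w\in V$,
\[
\langle\dot w,w\rangle_a\ge\frac a2|w|_a^2,\qquad |w|_a\le\frac2a|\dot w|_a,\qquad |aw-\dot w|_a\le|\dot w|_a .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $2\langle\dot w,w\rangle_a=a|w|_a^2+e^{-aT}\|w(T)\|^2$, whence the first inequality. The second follows from it by Cauchy-Schwarz, and the third by expanding the square.
\end{proof}

From now on we fix $a=4(\omega+1)$.

\begin{lemma}[Continuity of $S$]\label{contS}
The set $S(U)$ is bounded in $H^1$. If $u_n\to u$ in $U$, then $S(u_n)\weakto S(u)$ in $H^1$.
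\end{lemma}

\begin{proof}
Let $u,v\in L^2$ and $w=S(u)-S(v)$. Monotonicity of $\partial\psi$ gives
\[
\langle\dot w,w\rangle_a-\omega|w|_a^2\le\langle u-v,w\rangle_a,
\]
so $|w|_a\le|u-v|_a$ by Lemma \ref{weights}. Thus $S:L^2\to L^2$ is continuous and $S(U)$ is bounded in $L^2$. For $z=S(u)$, Proposition \ref{classical}.b gives
\[
\|\dot z\|_{L^2}^2+\psi(z(T))=\int_0^T(u+\omega z,\dot z)\dt .
\]
As $\psi\ge0$, we get $\|\dot z\|_{L^2}\le\|u+\omega z\|_{L^2}$, which is the bound in $H^1$. Finally, a sequence that is bounded in $H^1$ and converges in $L^2$ converges weakly in $H^1$.
\end{proof}

For $y\in V$ and $u\in U$ we can write
\begin{equation}\label{split}
W_\eps(y,u)=\frac12q_\eps(y)+\int_0^Te^{-t/\eps}\psi(y)\dt-\langle u,y\rangle_{1/\eps},
\end{equation}
where $q_\eps(y)=\eps|\dot y|_{1/\eps}^2-\omega|y|_{1/\eps}^2$. The second inequality of Lemma \ref{weights}, with $1/\eps$ in place of $a$, shows that
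\begin{equation}\label{q}
q_\eps(y)\ge\gamma_\eps\|\dot y\|_{L^2}^2,\qquad \gamma_\eps:=\eps(1-4\omega\eps)e^{-T/\eps}>0 .
\end{equation}

\begin{lemma}[The gap $G_\eps$]\label{gap}
Let $\eps\in(0,\eps_0)$. For each $u\in U$, the functional $W_\eps(\cdot,u)$ has a unique minimizer $y^u_\eps$, and
\begin{equation}\label{growth}
G_\eps(y,u)\ge\frac{\gamma_\eps}4\|\dot y-\dot y^u_\eps\|_{L^2}^2\qquad\forall y\in V .
\end{equation}
Moreover, $G_\eps$ is $\tau$-lower semicontinuous on $X$ and has $\tau$-compact sublevels.
\end{lemma}

\begin{proof}
By \eqref{q}, the continuous quadratic form $q_\eps$ is convex on $V$. The second term in \eqref{split} is convex and nonnegative, and it is strongly lower semicontinuous by Fatou's lemma. Both terms are therefore weakly lower semicontinuous. The third term is $\tau$-continuous and $V$ is weakly closed, so $W_\eps$ is $\tau$-lower semicontinuous on $X$. Since $U$ is bounded, there is $c>0$ such that
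\begin{equation}\label{coercive}
W_\eps(y,u)\ge\frac{\gamma_\eps}2\|\dot y\|_{L^2}^2-c\|\dot y\|_{L^2}\qquad\forall(y,u)\in V\times U .
\end{equation}
The direct method provides a minimizer $y^u_\eps$, and $-\infty<M^u_\eps\le W_\eps(0,u)=0$. The parallelogram law for $q_\eps$ and the convexity of $\psi$ give
\[
2M^u_\eps\le2W_\eps\Big(\frac{y+y^u_\eps}2,u\Big)\le W_\eps(y,u)+M^u_\eps-\frac14q_\eps(y-y^u_\eps).
\]
This proves \eqref{growth}, and with it uniqueness.

The map $u\mapsto M^u_\eps$ is an infimum of continuous affine functions, hence upper semicontinuous. So $G_\eps$ is $\tau$-lower semicontinuous. As $G_\eps\ge W_\eps$, its sublevels are bounded in $H^1\times L^2$ by \eqref{coercive}. They are $\tau$-compact because $U$ is compact.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}[Comparison with the gradient flow]\label{compare}
Let $0<\eps\le1/(2a)$, $u\in U$, $z=S(u)$, and $w=y^u_\eps-z$. Then
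\begin{equation}\label{key}
\eps|\dot w|_a^2+|w|_a^2\le\eps\langle\dot z,aw-\dot w\rangle_a .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\eps<\eps_0$. Write $y=y^u_\eps$ and $\eta=u+\omega z-\dot z\in L^2$, so that $\eta\in\partial\psi(z)$ a.e. Set
\[
\theta(t)=e^{t/\eps-at},\qquad h=\theta w\in V .
\]
For $s>0$ so small that $s\theta\le1$ on $[0,T]$, the curve $y-sh=(1-s\theta)y+s\theta z$ is at each time a convex combination of $y$ and $z$. Hence, almost everywhere,
\[
\psi(y-sh)\le\psi(y)+s\theta\big(\psi(z)-\psi(y)\big)\le\psi(y)-s(\eta,h).
\]
The right-hand side is integrable. By minimality of $y$ and \eqref{split},
\begin{align*}
0&\le W_\eps(y-sh,u)-W_\eps(y,u)\\
&\le-s\langle\dot y,\eps\dot h\rangle_{1/\eps}+s\langle\omega y+u-\eta,h\rangle_{1/\eps}+\frac{s^2}2q_\eps(h).
\end{align*}
Divide by $s$ and let $s\to0$. Since
\[
\eps\dot h=\theta\big(\eps\dot w+(1-\eps a)w\big),\qquad \omega y+u-\eta=\dot z+\omega w,\qquad e^{-t/\eps}\theta=e^{-at},
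\]
we obtain
\[
\langle\dot y,\eps\dot w+(1-\eps a)w\rangle_a\le\langle\dot z+\omega w,w\rangle_a .
\]
Substitute $\dot y=\dot w+\dot z$. The term $\langle\dot z,w\rangle_a$ cancels, leaving
\[
\eps|\dot w|_a^2+(1-\eps a)\langle\dot w,w\rangle_a-\omega|w|_a^2\le\eps\langle\dot z,aw-\dot w\rangle_a .
\]
By Lemma \ref{weights}, $(1-\eps a)\langle\dot w,w\rangle_a\ge\frac a4|w|_a^2=(\omega+1)|w|_a^2$, and \eqref{key} follows.
\end{proof}

\begin{lemma}[The limit $\eps\to0$]\label{causal}
If $\eps_n\to0$ and $u_n\to u$ in $U$, then $y^{u_n}_{\eps_n}\weakto S(u)$ in $H^1$. For fixed $u\in U$, one has $y^u_\eps\to S(u)$ strongly in $H^1$ as $\eps\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{weights}, the right-hand side of \eqref{key} is at most $\eps|\dot z|_a|\dot w|_a$. Therefore
\[
|\dot w|_a\le|\dot z|_a\qquad\text{and}\qquad|w|_a\le\eps^{1/2}|\dot z|_a .
\]
By Lemma \ref{contS}, $|\dot z|_a$ is bounded independently of $u\in U$. So $y^{u_n}_{\eps_n}-S(u_n)$ is bounded in $H^1$ and tends to $0$ in $L^2$, hence weakly in $H^1$. As $S(u_n)\weakto S(u)$, the first claim follows.

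If $u$ is fixed, so is $z$. We have just seen that $w\weakto0$ in $H^1$, and \eqref{key} gives $|\dot w|_a^2\le\langle\dot z,aw-\dot w\rangle_a\to0$.
\end{proof}

\section{Existence: proof of Theorem \ref{main}.{\rm i}}\label{sec:ex}

The sets $\{(S(u),u):u\in U\}$ and $\{G_\eps=0\}$ are nonempty and $\tau$-compact, by Lemmas \ref{contS} and \ref{gap} respectively. The $\tau$-lower semicontinuous functional $J$ attains its minimum on each of them. This gives minimizers of $P$ and $P_\eps$.

The functional $P_{\eps\lambda}$ is $\tau$-lower semicontinuous by Lemma \ref{gap}, and it is finite at $(y^u_\eps,u)$. Since $J\ge0$, the sublevel $\{P_{\eps\lambda}\le c\}$ lies in the $\tau$-compact set $\{G_\eps\le c\lambda\}$. So $P_{\eps\lambda}$ has a minimizer as well. \qed

\section{Convergence: proof of Theorem \ref{main}.{\rm ii--iv}}\label{sec:conv}

In each of the three cases, denote the approximating functionals by $F_\rho$ and the claimed limit by $F$. Then $F_\rho\ge J$ on $X$, and $F=J$ on the nonempty set $A=\{F<\infty\}$. It suffices to check two properties.
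\begin{itemize}
\item[(C)] If $\rho_n\to0$ and $F_{\rho_n}(x_n)\le c<\infty$, then a subsequence of $(x_n)$ $\tau$-converges to a point of $A$.
\item[(R)] Every point of $A$ has a recovery family.
\end{itemize}

Indeed, let $\rho_n\to0$ and $x_n\tauto x$ with $\liminf_nF_{\rho_n}(x_n)<\infty$. Then $x\in A$ by (C), and
\[
F(x)=J(x)\le\liminf_nJ(x_n)\le\liminf_nF_{\rho_n}(x_n).
\]
Outside $A$, constant families are recovery families. With (R), this proves $F_\rho\Gto F$. Next, let $x_n$ minimize $F_{\rho_n}$. Comparison with recovery families shows that $\limsup_nF_{\rho_n}(x_n)\le\inf F<\infty$. By (C), a subsequence $\tau$-converges to some $x$, and $F(x)\le\inf F$ by the inequality above.

\subsection{Proof of Theorem \ref{main}.{\rm iii}}
Here $\rho=\lambda$ and $A=\{G_\eps=0\}$. If $P_{\eps\lambda_n}(x_n)\le c$, then $G_\eps(x_n)\le c\lambda_n\to0$. By Lemma \ref{gap}, a subsequence $\tau$-converges to a zero of $G_\eps$, which is (C). Since $P_{\eps\lambda}=J$ on $A$, constant families give (R). \qed

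\subsection{Proof of Theorem \ref{main}.{\rm ii} and {\rm iv}}
Here $\rho=\eps$ and $A=\{(S(u),u):u\in U\}$. We treat both cases together by setting $\lambda_\eps=0$ in case ii).

If $F_{\eps_n}(y_n,u_n)\le c$, then $G_{\eps_n}(y_n,u_n)\le c\lambda_{\eps_n}$. In particular $y_n\in V$, and \eqref{growth}, \eqref{q}, and \eqref{scaling} give
\[
\|\dot y_n-\dot y^{u_n}_{\eps_n}\|_{L^2}^2\le\frac{4c\,\lambda_{\eps_n}}{\gamma_{\eps_n}}\to0 .
\]
Along a subsequence $u_n\to u\in U$, and then $y_n\weakto S(u)$ in $H^1$ by Lemma \ref{causal}. This is (C).

For $u\in U$, Lemma \ref{causal} gives $y^u_\eps\to S(u)$ strongly in $H^1$. Since $G_\eps(y^u_\eps,u)=0$, assumption (A3) yields
\[
\limsup_{\eps\to0}F_\eps(y^u_\eps,u)=\limsup_{\eps\to0}J(y^u_\eps,u)\le J(S(u),u).
\]
This is (R), and the proof of Theorem \ref{main} is complete. \qed

\end{document}
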